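# Exact Worst-Case Limits on Disturbance Propagation in Large Consensus Networks with a Given Number of Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order linear consensus networks with white noise inputs and connected unweighted coupling graphs. Siami and Motee showed that the steady state dispersion of such a network on $n$ nodes is at most $(n^2-1)/12$. We replace this bound by the exact maximum over networks with $n$ nodes and $m$ links, and we find all graphs that attain it. The result holds for every $m$ when $n\ge 10^6$, and without this size restriction in an explicit range of $m$ that extends to about $n^2/18$. In these ranges, every worst-case graph is a path with a nearly complete graph, possibly a single node, at each end. Equivalently, we determine there the maximum Kirchhoff index for given order and size. When dispersion is measured relative to one reference node, we obtain the exact maximum for all $n$ and $m$.

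## 1. Introduction

Noise prevents a consensus network from reaching agreement, and the coupling graph determines how much disagreement remains. A designer often knows how many links are available but not where they will be. It is then natural to ask what level of performance the numbers of nodes and links guarantee.

The usual performance measure is the steady state dispersion $\rho_{ss}$ of the states about their average, which is a squared $\mathcal H_2$-norm [1, 2]. Siami and Motee [1, Th. 3] proved the universal limits

$$\frac12-\frac1{2n}\le\rho_{ss}\le\frac{n^2-1}{12}\tag{1}$$

for connected unweighted graphs on $n$ nodes. The limits are attained by the complete graph and the path. They also gave an upper bound in terms of the number of links and the diameter, and bounds in terms of average distance appear in [3, 4]. The best performance for a given number of links is studied in [5].

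Since $2n\rho_{ss}$ is the Kirchhoff index, the worst case is also a problem of extremal graph theory. To our knowledge, its exact solution was known only near the two ends of the range of $m$. The known cases are trees, $m=n$ [6], $m=n+1$ [7, 8], and complete graphs with at most $n/2$ edges removed [9]. The maximum is also known within the class of cacti [10]. The largest resistance between two nodes is treated in [11]. The closest general result concerns shortest-path distance: Šoltés [12] proved that a path attached to one nearly complete graph maximizes the Wiener index for given $n$ and $m$.

Our main contribution, in Section 4, is the exact maximum of $\rho_{ss}$ for every $m$ when $n\ge10^6$, and for smaller $n$ in an explicit sparse range. The answer differs from that of Šoltés, because the surplus links may have to be divided between both ends of the path. We also find the maximum dispersion relative to a reference node, for all $n$ and $m$. Its analogue for distances is due to Entringer, Jackson and Snyder [13]. In Section 5 we deduce a family of sharp inequalities which, for $n\ge 10^6$, runs from one side of (1) to the other.

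**Remark 1.** Proofs are collected in the appendix.

## 2. Mathematical Notations

Graphs are simple, undirected and unweighted. For $0\le c\le\binom{n-1}2$, let $\mathbb G_{n,c}$ be the class of connected graphs with $n$ nodes and $m=n-1+c$ edges. We write $L_G$ for the Laplacian, $L_G^\dagger$ for its pseudo-inverse, $J$ for the all-ones matrix, and $M_n=I-J/n$. The effective resistance between $u$ and $v$ is $r_{uv}$, and

$$\mathbf r(G)=\sum_{\{u,v\}}r_{uv},\qquad \mathbf r_x(G)=\sum_v r_{xv}.$$

A *rooted graph* has one distinguished node. For $1\le d\le h-1$, the rooted graph $H_{h,d}$ consists of a complete graph $K_{h-1}$ and a root adjacent to $d$ of its nodes. Each $c\ge1$ has a unique representation

$$c=\binom{h-2}2+d-1,\qquad 2\le d\le h-1.\tag{2}$$

Put $h(c)=h$ and $H(c)=H_{h,d}$. Let $H(0)$ be a single node and $h(0)=1$. Thus $h(c)$ is the least $n$ for which $\mathbb G_{n,c}$ is nonempty, and $h(c)=\sqrt{2c}+O(1)$.

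For $n\ge h(c)$, the *kite* $P_n(c)$ is obtained by attaching a path with $n-h(c)$ new nodes to the root of $H(c)$. It is rooted at the far end of this path.

A *split* of $c$ is a pair of nonnegative integers with $c_1+c_2=c$ and $h(c_1)+h(c_2)\le n+1$. The *dumbbell* $P_n(c_1,c_2)$ joins the roots of $H(c_1)$ and $H(c_2)$ by a path of length $n+1-h(c_1)-h(c_2)$. Length zero means that the roots are identified. In particular, $P_n(c,0)=P_n(c)$.

## 3. Consensus Networks and Their Performance Measures

Consider the first-order consensus (FOC) network

$$\dot\psi=-L_G\psi+\xi,\qquad y=C\psi,$$

where $\xi$ is white noise with identity covariance and $C^{\mathsf T}C=L_Q$ is the Laplacian of an output graph. By [1, Th. 1], the steady state output variance is $\frac12\mathrm{Tr}(L_QL_G^\dagger)$. The output $y=M_n\psi$ and the output $y_v=\psi_v-\psi_x$ give, respectively,

$$\rho_{ss}(G)=\frac{\mathbf r(G)}{2n},\qquad \rho_{ss}(G;x)=\frac{\mathbf r_x(G)}2.$$

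By [1, Th. 2], the position variance of a Type 1 second-order network and the velocity variance of a Type 2 network are these quantities divided by the damping gain. Our limits therefore apply to them as well.

## 4. Exact Limits on the Performance Measure

### 4.1 The Worst Case for a Given Number of Links

Set $D_n(0)=0$. For $c$ as in (2), define

$$D_n(c)=\binom{h-2}2\left(n+\frac{2n}{h-1}-\frac{2h+1}3\right)+(d-1)\left(\frac{h(n+1-h)}d+\frac n{h(h-1)}\right).\tag{3}$$

**Theorem 1.** *Suppose that $n>3h(c)$ or $n\ge10^6$. Every FOC network with coupling graph $G\in\mathbb G_{n,c}$ satisfies*

$$\rho_{ss}(G)\le\frac{n^2-1}{12}-\frac1{2n}\min_{(c_1,c_2)}\big\{D_n(c_1)+D_n(c_2)\big\},\tag{4}$$

*where the minimum runs over the splits of $c$. Equality holds if and only if $G$ is the dumbbell $P_n(c_1,c_2)$ of a minimizing split.*

The first cases are as follows.

| $c$ | Range | Minimizing split | Minimum in (4) |
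|---|---|---|---|
| 1 | $n\ge10$ | $(1,0)$ | $5n/3-3$ |
| 2 | $n\ge13$ | $(1,1)$ | $10n/3-6$ |
| 3 | $n\ge13$ | $(3,0)$ | $9n/2-11$ |
| 4 | $n\ge16$ | $(3,1)$ | $37n/6-14$ |
| 5 | $n\ge16$ | $(5,0)$ | $119n/15-73/3$ |
| 6 | $n\ge16$ | $(6,0)$ | $42n/5-26$ |

The first two rows agree with [6, 8]. The minimizing split can depend on $n$. For $c=8$, it is $(8,0)$ when $19\le n\le34$ and $(6,2)$ when $n\ge35$.

With a reference node, the kite is always a worst case.

**Theorem 2.** *Let $c\ge1$ be as in (2). For every $n$, every $G\in\mathbb G_{n,c}$ and every node $x$,*

$$\rho_{ss}(G;x)\le\frac12\left[\binom n2-\binom h2+1-\frac2h+\frac hd-\frac{d+1}{h(h-1)}\right].$$

*Equality holds at the root of $P_n(c)$.*

### 4.2 Structure of Worst-Case Coupling Graphs

Theorem 1 rests on four comparisons.

#### 4.2.1 Nearly complete graphs

**Theorem 3.** *Let $X$ be a connected graph with root $x$, $k$ nodes and $\binom{k-1}2+d$ edges, where $1\le d\le k-1$. Then*

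$$\mathbf r(X)\le k-1+\frac kd-\frac{d+1}{k-1},\qquad \mathbf r_x(X)\le1-\frac2k+\frac kd-\frac{d+1}{k(k-1)}.\tag{5}$$

*The first bound is attained exactly when $X\cong H_{k,d}$. The second is attained exactly when $X\cong H_{k,d}$ as rooted graphs.*

The first bound is proved in [9] when at most $k/2$ edges are missing.

#### 4.2.2 Subnetworks attached at one node

For a connected graph $X$ with $k\le n$ nodes and root $x$, put

$$F_n(X)=\mathbf r(X)+(n-k)\,\mathbf r_x(X).$$

If a graph $G$ on $n$ nodes is the union of connected graphs $X$ and $Y$ that share only their root, the series law gives (cf. [7])

$$\mathbf r(G)=F_n(X)+F_n(Y).\tag{6}$$

**Theorem 4.** *Suppose that $h(c)\le k\le 2n/3$ and $3h(c)<n$. Then the rooted kite $P_k(c)$ is the only maximizer of $F_n$ among rooted graphs in $\mathbb G_{k,c}$.*

#### 4.2.3 Position of the cut edges

**Theorem 5.** *Every maximizer of $\rho_{ss}$ in $\mathbb G_{n,c}$ consists of two connected rooted graphs without cut edges, whose roots are joined by a path. Either graph may be a single node, and the path may have length zero.*

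#### 4.2.4 Graphs without cut edges

**Theorem 6.** *Let $G\in\mathbb G_{n,c}$ have no cut edge, and let $n>h(c)$. If $n\ge2h(c)$ or $n\ge3\cdot10^5$, then $\mathbf r(G)<\mathbf r(P_n(c))$.*

## 5. Tradeoff Between Sparsity and Worst-Case Performance

The minimum in (4) has a closed form when the surplus links exactly fill a clique.

**Corollary 1.** *Let $2\le a\le n$, and suppose that $n>3a$ or $n\ge10^6$. If a connected coupling graph $G$ on $n$ nodes has at least $\binom a2+n-a$ edges, then*

$$\rho_{ss}(G)\le\frac{n^2-1}{12}-\frac12\binom{a-1}2\left(1+\frac2a-\frac{2a+3}{3n}\right).\tag{7}$$

*Equality holds if and only if $G$ is $K_a$ with a path of $n-a$ new nodes attached.*

At $a=2$ the right side of (7) is the upper limit in (1), and at $a=n$ it is the lower limit.

One more link can change the shape of the worst case. Let $c=\binom{a-1}2+1$ with $a\ge4$ and $n\ge a+4$. Then

$$D_n(c)-D_n(c-1)=\frac{(a+1)(n-a)}2+\frac n{a(a+1)}>\frac{5n}3-3=D_n(1).$$

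Hence a path with $K_a$ at one end and a triangle at the other performs strictly worse than the kite, which is the extremal graph of Šoltés.

## 6. Discussion and Conclusion

For $n\ge10^6$, Theorem 1 gives the exact performance guarantee provided by any number of links. Theorem 3 settles the case $n=h(c)$ at every size. We have not proved (4) for the finitely many remaining pairs, those with $n<10^6$ and $h(c)<n\le3h(c)$. They would follow if the size assumption in Theorem 6 could be removed. The position variance of Type 2 second-order networks involves $(L_G^\dagger)^2$ and is not covered by our method.

## 7. Appendix

### Definitions and Known Facts

We use the following standard facts [14, 15].

- Resistance is a metric, is at most the graph distance, and adds across cut nodes.
- Adding edges does not increase any resistance (Rayleigh). In particular, $r_{uv}\ge2/k$ for distinct nodes of a graph on $k$ nodes.
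- The resistance $r_{uv}$ is the least energy of a unit flow from $u$ to $v$ (Thomson).
- In a connected graph on $k$ nodes, the resistances of adjacent pairs sum to $k-1$ (Foster). Also $\mathbf r=k\,\mathrm{Tr}L^\dagger$ and $\mathbf r_x=\mathrm{Tr}L^\dagger+kL^\dagger_{xx}$.
- The resistance $r_{uv}$ is the number of two-component spanning forests separating $u$ from $v$, divided by the number of spanning trees.

The Wiener index $W(G)$ is the sum of the distances over all unordered pairs. For a tree $T$ on $n$ nodes, Doyle and Graver [16] showed that

$$W(T)=\binom{n+1}3-\tau(T),\tag{8}$$

where $\tau(T)$ counts the triples of nodes that lie on no common path. The theorem of Šoltés [12] states that $W(G)\le W(P_n(c))$ for all $G\in\mathbb G_{n,c}$.

Write

$$S(t)=\sum_{j=1}^tj(n-j)=\frac{t(t+1)(3n-2t-1)}6,\qquad u_g=g(n+1-g),\qquad\varepsilon_g=\frac n{g(g-1)}.$$

For a rooted graph $X$ on $k$ nodes, let $X^+$ be $X$ with a path of $n-k$ new nodes attached at its root. A path on $k$ nodes rooted at an end has $F_n=S(k-1)$. So by (6),

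$$\Delta(X):=S(k-1)-F_n(X)=\binom{n+1}3-\mathbf r(X^+).$$

Substituting $F_n(K_a)=a-1+2(n-a)(a-1)/a$ gives

$$\Delta(K_a)=\binom{a-1}2\left(n+\frac{2n}a-\frac{2a+3}3\right).\tag{9}$$

The equality cases of Theorem 3, which is proved directly below, give

$$F_n(H_{h,d})=h-1+(n-h)\left(1-\frac2h\right)+\frac{u_h}d-(d+1)\varepsilon_h.$$

Since $H_{h,1}^+=K_{h-1}^+$, it follows that $\Delta(H_{h,d})=\Delta(K_{h-1})+(d-1)(u_h/d+\varepsilon_h)$. This is (3), so

$$\Delta(P_k(c))=D_n(c)\qquad\text{for }h(c)\le k\le n.\tag{10}$$

The same formula shows that

$$D_n(j+1)-D_n(j)=\frac{u_g}{i(i+1)}+\varepsilon_g\qquad\text{for } j=\binom{g-2}2+i-1,\quad1\le i\le g-2.\tag{11}$$

The proofs of Theorems 3–6 do not use Theorems 1 and 2.

### Proof of Theorem 1

A dumbbell is obtained from a path on $n$ nodes by replacing its two end segments with $H(c_1)$ and $H(c_2)$. By (6) and (10),

$$\mathbf r(P_n(c_1,c_2))=\binom{n+1}3-D_n(c_1)-D_n(c_2).$$

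It therefore suffices to show that every maximizer $G$ is a dumbbell.

Let $X\in\mathbb G_{k,c'}$ be one of the two rooted graphs given by Theorem 5, so $c'\le c$. By (6), $X$ maximizes $F_n$ among rooted graphs in $\mathbb G_{k,c'}$.

Suppose that $k>h(c')$. If $k\ge2h(c')$ or $k\ge3\cdot10^5$, then Theorems 6 and 2 give $F_n(X)<F_n(P_k(c'))$, a contradiction. Otherwise $k<2h(c')$ and $k<3\cdot10^5$. Either hypothesis of the theorem then gives $k\le2n/3$ and $3h(c')<n$. Theorem 4 yields $X=P_k(c')$, which is impossible because this kite has a cut edge.

Hence $k=h(c')$. Either $X$ is a single node, or Theorem 3 gives $X=H(c')$. The root is the prescribed one if $k<n$, and it is immaterial if $k=n$. Thus $G$ is a dumbbell. ∎

### Proof of Theorem 2

For all large $N$, Theorem 4 gives $F_N(G)\le F_N(P_n(c))$, with $G$ rooted at $x$. Divide by $N$ and let $N\to\infty$. This shows that $\mathbf r_x(G)$ is at most the corresponding sum at the root of the kite.

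Attaching a new pendant root to the root of a graph on $j$ nodes increases that sum by $j$. Its value for the kite is therefore its value (5) for $H_{h,d}$, plus $\sum_{j=h}^{n-1}j=\binom n2-\binom h2$. ∎

### Proof of Theorem 3

We compare the complement of $X$ with a star, as Kelmans and Chelnokov [17] did for the number of spanning trees. The complement has $p=k-1-d$ edges. Let $E$ be its oriented incidence matrix, so that its Laplacian is $\bar L=EE^{\mathsf T}$. On $\mathbf 1^\perp$, the matrix $L_X=kI-\bar L$ is positive definite. Hence

$$L_X^\dagger=\frac1kM_k+\sum_{j\ge1}\frac{\bar L^j}{k^{j+1}}.$$

The absolute values of the entries of $E^{\mathsf T}E$ are bounded by the entries of the $p\times p$ matrix $I+J$. The entries of row $x$ of $E$ have absolute value at most one. Therefore

$$\mathrm{Tr}\,\bar L^j\le(p+1)^j+p-1,\qquad(\bar L^j)_{xx}\le p(p+1)^{j-1}.$$

All of these are equalities when the missing edges form a star centered at $x$. Summing the series gives

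$$\mathbf r(X)\le k-1+\frac{p+1}d+\frac{p-1}{k-1},\qquad k(L_X^\dagger)_{xx}\le1-\frac1k+\frac pd,$$

and (5) follows.

Equality in the second bound of (5) forces $\bar L_{xx}=p$, so every missing edge contains $x$. Equality in the first forces the missing edges to meet pairwise, by the case $j=2$. They then form a star or a triangle. The case $j=3$ excludes the triangle, since $54<66$. ∎

### Proof of Theorem 4

Fix $n$ and use induction on $k$, for all $c$ at once. Write $h=h(c)$. The case $k=h$ is trivial if $c=0$, and otherwise it follows from Theorem 3. Let $k>h$, and let $X$, with root $x$, be a maximizer. By (10), $\Delta(X)\le D_n(c)$.

First we show that $X-x$ is connected. Otherwise $X$ is the union of connected graphs $X_1,X_2$ that share only $x$, with orders $2\le k_1\le k_2$. Let $Y$ be $X_1$ together with the attached path of $X^+$, and take a node $y\ne x$ of $X_1$. The triangle inequality gives

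$$\mathbf r_y(Y)-\mathbf r_x(Y)\ge\big(n-k-(k_1-2)\big)r_{xy}>0,$$

because $n-k\ge k/2>k_1-1$. By (6), moving $X_2$ from $x$ to $y$ increases $\mathbf r(X^+)$, a contradiction.

Let $b$ be the degree of $x$. If $b=1$, root $X-x$ at the neighbor of $x$. Then $(X-x)^+=X^+$, and the induction hypothesis shows that $X$ is the kite.

Now let $b\ge2$, so that $c\ge1$ and $h\ge3$. We obtain a contradiction by proving $\Delta(X)>D_n(c)$.

**Case 1: $b\le h-2$.** Here $h\ge 4$. Let $N$ be the neighborhood of $x$, and let $r'$ denote resistance in $X'=X-x$. To send a unit flow from $x$ to $y$, put $1/b$ on each edge at $x$. Continue with the average of the unit electrical flows in $X'$ from the nodes of $N$ to $y$. Expanding the energy of this flow gives

$$r_{xy}\le\frac1b+\frac1b\sum_{v\in N}r'_{vy}-\frac1{b^2}\sum_{\{v,w\}\subseteq N}r'_{vw}.$$

Sum over the $k-1$ nodes $y$ and use $r'_{vw}\ge2/(k-1)$:

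$$\mathbf r_x(X)\le\frac kb-1+\frac1b\sum_{v\in N}\mathbf r_v(X').$$

Rayleigh's law gives $F_n(X)\le\mathbf r(X')+(n-k+1)\mathbf r_x(X)$. Apply the induction hypothesis to $X'$ rooted at each $v\in N$, and use $S(k-1)-S(k-2)=(k-1)(n-k+1)$. The result is

$$\Delta(X)\ge D_n(c-b+1)+\left(1-\frac1b\right)u_k.\tag{12}$$

The difference $D_n(c)-D_n(c-b+1)$ is a sum of $b-1$ increments (11). Those with $g=h$ have $i\le d-1$. If $b>d$, there are $b-d$ others, with $g=h-1$ and $i\ge h-2-(b-d)\ge d$. The values of $i$ are thus distinct. Since $u_{h-1}\le u_h$ and $\varepsilon_h\le\varepsilon_{h-1}$,

$$D_n(c)-D_n(c-b+1)\le u_h\sum_{i=1}^{b-1}\frac1{i(i+1)}+(b-1)\varepsilon_{h-1}\le\left(1-\frac1b\right)\left(u_h+\frac n{h-1}\right).$$

On the other hand, $u_k-u_h=(k-h)(n+1-k-h)$ is a product of two positive integers with sum $n+1-2h$. Hence

$$u_k-u_h\ge n-2h>\frac n3\ge\frac n{h-1}.$$

Together with (12), this gives $\Delta(X)>D_n(c)$.

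**Case 2: $b\ge h-1$.** Take a spanning tree $T$ of $X^+$ that contains all edges at $x$. The adjacent pairs of $X^+$ have total resistance $n-1$, while their total distance in $T$ is at least $n-1+2c$. For every other pair, the resistance is at most the distance in $T$. By (8),

$$\Delta(X)\ge\tau(T)+2c.$$

Three nodes in different components of $T-x$ lie on no common path. So $\tau(T)$ is at least the third elementary symmetric function of the component sizes. This function does not increase when two sizes are merged, or when they are replaced by two sizes with the same sum and a smaller product.

One component has size $n-k$, and the other $b$ have total size $k-1$. Reduce the latter to one size $k-h+1$ and $h-2$ sizes equal to one. Both $n-k$ and $k-h+1$ are at least two, so we may then replace them by $n-h-1$ and $2$. Thus

$$\tau(T)\ge\tau_0:=2(n-h-1)(h-2)+(n-h+1)\binom{h-2}2+\binom{h-2}3.$$

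Put $\bar c=\binom{h-1}2\ge c$. Expanding (9) with $a=h$ gives

$$\tau_0+2\bar c-D_n(\bar c)=(h-2)\left(\frac nh-3\right)>0.$$

Since $u_h>2h^2$, every increment (11) with $g=h$ exceeds two. Therefore $\Delta(X)>D_n(\bar c)-2(\bar c-c)\ge D_n(c)$. ∎

### Proof of Theorem 5

The statement is immediate if the maximizer $G$ has at most one cut edge. Otherwise, deleting two cut edges $e,f$ leaves three components $A,Z,B$. Here $e$ joins $A$ to a node $x\in Z$, and $f$ joins $B$ to a node $y\in Z$. Choose $e,f$ so that $Z$ is as large as possible. Then $A$ and $B$ have no cut edges. Let $\alpha,z,\beta$ be the orders of $A,Z,B$.

Let $G_1$ arise from $G_0=G$ by contracting $e$ and subdividing $f$. Let $G_{-1}$ arise by contracting $f$ and subdividing $e$. All three graphs belong to $\mathbb G_{n,c}$.

By the series law, $\mathbf r(G_i)$ is a sum of contributions from $A$, $B$, $Z$ and the two remaining edges. Those of $A$ and $B$ do not depend on $i$. That of $Z$ is

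$$\mathbf r(Z)+(\alpha-i)\mathbf r_x(Z)+(\beta+i)\mathbf r_y(Z)+(\alpha-i)(\beta+i)r_{xy}.$$

Put $w(j)=j(n-j)$. The two edges contribute $w(\alpha)+w(\beta)$ in $G_0$, $w(\beta)+w(\beta+1)$ in $G_1$, and $w(\alpha)+w(\alpha+1)$ in $G_{-1}$. Consequently,

$$\mathbf r(G_1)+\mathbf r(G_{-1})-2\mathbf r(G)=2(z-1-r_{xy}).$$

Maximality gives $r_{xy}\ge z-1$. A shortest path from $x$ to $y$ therefore contains every node of $Z$, so $Z$ is that path. ∎

### Proof of Theorem 6

The assumptions force $c\ge1$. With $h,d$ as in (2), put $\ell=n-h\ge1$ and $q=\ell+1$. The numbers $m$ of edges and $p$ of nonadjacent pairs satisfy

$$m=\binom{n-q}2+d+\ell,\qquad p<qn.\tag{13}$$

By (6) and Rayleigh's law,

$$\mathbf r(P_n(c))=S(\ell)+F_n(H_{h,d})\ge S(\ell)+n-1.\tag{14}$$

Let $T$ be a spanning tree of $G$. Each edge $e$ of $T$ divides the nodes into the two components of $T-e$. Let $a_e\le n/2$ be the size of the smaller one. Let $\kappa_e$ and $\bar\kappa_e$ count the adjacent and nonadjacent pairs of $G$ across this cut. Then $\kappa_e+\bar\kappa_e=a_e(n-a_e)$, and $\kappa_e\ge2$ because $G$ has no cut edge.

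The forest $T-e$ lies in exactly $\kappa_e$ spanning trees. By the forest formula, $\mathbf r(G)$ is therefore the average of $\sum_{e\in T}a_e(n-a_e)/\kappa_e$ over all spanning trees. Fix $T$ such that

$$\mathbf r(G)\le\sum_{e\in T}\frac{a_e(n-a_e)}{\kappa_e}=n-1+\sum_{e\in T}\frac{\bar\kappa_e}{\kappa_e}.\tag{15}$$

**Case 1: $\ell\ge n/2$.** This is the case $n\ge2h$. By (15) and (8),

$$\mathbf r(G)\le\tfrac12W(T)\le\tfrac12S(n-1)\le S(\ell),$$

and (14) gives the claim.

**Case 2: $200\le\ell<n/2$.** Call $e\in T$ *thin* if $\kappa_e\le n/18$. Put $t=\lfloor6\ell/5\rfloor$ and $m_j=\binom{n-j}2+j$. Since $m>m_q$ and $m_j-m_{j+1}=n-j-2$,

$$m-m_t\ge(t-q)(n-t-1)\ge(0.19\,\ell)(0.39\,n)>(t+1)\frac n{18}.$$

Take any set $R$ of at most $t+1$ thin edges, and delete all edges outside $T$ that cross their cuts. At least $m_t$ edges remain. Delete further edges outside $T$ to obtain a connected graph $G'$ with exactly $m_t$ edges. Every member of $R$ is a cut edge of $G'$.

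A connected graph with $t+1$ cut edges has at most $m_{t+1}<m_t$ edges. Hence there are at most $t$ thin edges, and we may let $R$ contain all of them.

At most $\binom{t+1}2$ pairs of nodes are joined by a path inside $R$. A shortest path between any other pair uses an edge outside $R$. The kite with $m_t$ edges is $K_{n-t}$ with a path attached, so the theorem of Šoltés gives

$$\sum_{e\in R}a_e(n-a_e)+\binom n2-\binom{t+1}2\le W(G')\le S(t)+\binom n2-\binom{t+1}2.$$

Since $S(j)/j^2$ decreases in $j$, the thin edges contribute at most $\frac12S(t)\le0.72\,S(\ell)$ to the last sum in (15).

Every other edge contributes at most $18p/n<18q$. Since $S(\ell)\ge\ell qn/3$, their total is less than $18qn\le0.27\,S(\ell)$. Thus $\mathbf r(G)<n-1+S(\ell)$, and (14) gives the claim.

**Case 3: $q\le200$ and $n\ge3\cdot10^5$.** Put

$$\theta=\binom q2+\frac qd\le\frac{q^2}2.$$

By (5), the equality in (14), and $S(\ell)\ge h\binom q2$,

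$$\mathbf r(P_n(c))-(n-1)\ge S(\ell)+q\left(\frac hd-2\right)\ge h\theta-2q\ge n\theta-q^3.\tag{16}$$

In this case call $e\in T$ *thin* if $\kappa_e\le\sqrt n$. If $a_e\ge4q$, then $a_e(n-a_e)\ge2qn>2p$, and so $\kappa_e>a_e(n-a_e)/2$. In particular, every thin edge has $a_e<4q$.

*Edges that are not thin.* Fix a nonadjacent pair $u,v$. Along their path in $T$, the side of the cut containing $u$ strictly grows. The sum of $1/\kappa_e$ over the edges of this path that are not thin is therefore at most

$$\frac{8q}{\sqrt n}+\sum_{j=1}^{n-1}\frac2{j(n-j)}\le\frac{8q}{\sqrt n}+\frac{4(1+\ln n)}n\le\frac{9q}{\sqrt n}.$$

Summing over the $p$ nonadjacent pairs gives

$$\sum_{e\text{ not thin}}\frac{\bar\kappa_e}{\kappa_e}\le9q^2\sqrt n\le\frac{q^2n}{60}.\tag{17}$$

*Thin edges.* Root $T$ at a centroid. The smaller side of a thin cut then consists of one node and all its descendants. Call these sides *thin sets*, and let $U$ be their union.

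Each node of $U$ has degree less than $4q+\sqrt n$ in $G$. If $|U|\ge q+1$, deleting $q+1$ such nodes shows that

$$m\le\binom{n-q-1}2+(q+1)(4q+\sqrt n).$$

With (13), this gives $n<201(801+\sqrt n)$, which is false for $n\ge3\cdot10^5$. Hence $|U|\le q$.

Counting pairs of an ancestor and a descendant in $U$, including equal pairs, shows that the sizes of the thin sets sum to at most $\binom{|U|+1}2$. If $U$ is nonempty, equality forces $U$ itself to be a thin set. Also, if $|U|=q$, then by (13) at least $d+\ell-\binom q2$ edges leave $U$.

Let $\eta=\sum_{e\text{ thin}}a_e/\kappa_e$. We claim that $\theta-\eta\ge q^2/18$.

- If $|U|<q$, then $\eta\le\frac12\binom q2$, so $\theta-\eta\ge q(q-1)/4\ge q^2/8$.
- If $|U|=q\ge4$, then $\eta\le\frac12\binom{q+1}2$, so $\theta-\eta\ge q(q-3)/4\ge q^2/16$.
- If $|U|=q=3$, then $\theta>3$, and $\eta\le5/2$ unless $U$ is a thin set with exactly two edges leaving it. In that event $\eta\le3$ and $d-1\le2$, so $\theta\ge4$. Either way, $\theta-\eta\ge1/2$.
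- If $|U|=q=2$, at least $d$ edges leave $U$. If $U$ is a thin set, there is at most one other thin set, a singleton. Otherwise the thin sets are two singletons, one of degree at least $d/2$. Either way, $\eta\le1/2+2/d=\theta-1/2$.

This proves the claim. The thin edges contribute at most $n\eta$ to the last sum in (15). With (17),

$$\mathbf r(G)-(n-1)\le n\theta-q^2n\left(\frac1{18}-\frac1{60}\right)<n\theta-q^3.$$

Comparison with (16) completes the proof. ∎

### Proof of Corollary 1

Deleting an edge of a cycle strictly increases $\rho_{ss}$, so we may assume that $c=\binom{a-1}2$. Let $\hat D$ be the piecewise linear function that agrees with $D_n$ at the points $\binom{g-1}2$, $2\le g\le n$. For fixed $g$ the increments (11) decrease in $i$, so $D_n\ge\hat D$.

The slope of $\hat D$ between $\binom{g-2}2$ and $\binom{g-1}2$ is

$$\frac g{g-1}(n+1-g)+\frac n{g(g-1)},$$

which strictly decreases in $g$. Thus $\hat D$ is concave and $\hat D(0)=0$. Moreover, $\hat D$ is not linear on $[0,c]$ when $c\ge2$. For a split with $c_1,c_2\ge1$, it follows that

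$$D_n(c_1)+D_n(c_2)\ge\hat D(c_1)+\hat D(c_2)>\hat D(c)=D_n(c).$$

Up to order, the only minimizing split is $(c,0)$. Theorem 1 and (9) now give the result. ∎
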